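# Sharp Settling Times for Entropy-Maximizing Mean-Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard test problem in Mean-Field Control asks a population to maximize its cumulative entropy in a domain with walls and doors. We ask when the optimal population becomes uniform. A planner could achieve this within the diameter of the domain, but the optimal planner may take far longer. On every finite connected graph, we show that the worst-case settling time lies between $\Gamma/3$ and $C\Gamma\log n$. Here $n$ is the number of cells and $\Gamma$ is the constant in an exponential Poincaré inequality. Both orders are attained. Consequently, the settling time is at most the square root of the relaxation time of the fastest reversible Markov chain, up to a logarithm. For two cliques of size $k$ sharing a door, the diameter is $2$ and the settling time is $(\pi/2+o(1))\sqrt k$. For the four-room benchmark with rooms of side $k$, it has order $k\log k$.

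## 1 Introduction

In Mean-Field Control (MFC), a planner steers the distribution $\mu$ of infinitely many identical agents. If an agent in state $s$ earns $-\log\mu(s)$, the population earns its own entropy. Pásztor, Bogunovic and Krause (2023) evaluate their learning algorithm M³-UCRL on this problem, in four rooms connected by narrow doors. Having no analytic solution, they judge their planning baseline by how soon its entropy becomes maximal. They also notice that the entropy stalls while the population crosses the doors.

This suggests a question: *when does the optimal population actually become uniform?*

The natural guess is the diameter, which is the earliest possible time. However, moving mass quickly through a door crowds it, and crowding costs entropy. Leaving a small imbalance between two rooms costs only the square of that imbalance per step. The planner therefore prefers to wait. We determine how long it waits, on every graph, up to one unavoidable logarithm.

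**Related work.** Entropy maximization was studied as an exploration objective by Hazan et al. (2019) and as a mean-field problem by Geist et al. (2022); see also Laurière et al. (2022). These works concern computing or learning the optimum.

The closest work on its long-time behaviour is turnpike theory. Exponential convergence to a stationary state is known for classes of finite-state games (Gomes et al., 2010) and diffusions (Cardaliaguet et al., 2012; Cecchin et al., 2024). Averaged convergence is known for first-order games (Cardaliaguet and Graber, 2015). Exact arrival in finite time is known for certain linear control problems with nonsmooth costs (Gugat et al., 2021). These results do not give matching geometric bounds for the present problem, for which we know of no earlier estimate beyond the diameter lower bound.

A second line of work designs fast Markov chains on a given graph (Boyd et al., 2004). The best reversible chain needs time at least of order $1/\Psi$, where $\Psi$ is the vertex conductance (see Olesker-Taylor and Zanetti, 2021). Conductance also limits chains with memory, provided they preserve the target (Chen et al., 1999; Apers et al., 2017). Without that constraint, mixing in diameter time is possible. Our planner pays a price for disturbing the target, and a different time scale results.

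Our proofs borrow three ideas: the duality computation of Lasry and Lions (2007), the entropy duality of Bobkov and Götze (1999), and level-set truncation in the style of De Giorgi. Our constant $\Gamma$ is a one-sided exponential relative of the constant $\lambda_\infty$ of Bobkov et al. (2000).

**Main contributions.** We characterize the settling time by a static inequality on the graph (Theorem 1). The main step is a Lyapunov function that starts below $\log n$ and makes a fixed amount of progress every $O(\Gamma)$ steps. We extend the characterization to noisy moves, losing one more logarithm (Theorem 2). Two examples show that both ends of Theorem 1 are sharp (Theorems 3 and 4). The four-room domain itself requires the logarithm.

## 2 Problem Statement

We study the finite-state version of the benchmark, with randomized actions. The states, or *cells*, form a finite connected undirected graph $G$ with vertex set $\mathcal S$ and diameter $D\ge1$. The set $N(x)$ consists of $x$ and its neighbours.

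Fix a distribution $\nu$ of full support and let $n=1/\min_x\nu(x)$. In the benchmark, $\nu$ is uniform and $n=|\mathcal S|$. The symbols $\mathbb E$ and $\mathrm{Var}$ refer to $\nu$, and $\mathbb E_{x,y}$ refers to two independent samples from $\nu$. The letters $c,C$ denote positive absolute constants.

**System Dynamics.** At step $h$, an agent at $x$ moves according to a distribution $P_h(x,\cdot)$ on $N(x)$ chosen by the planner. We add noise in Section 4.

**Mean-field Flow.** A *flow* is a sequence of distributions with $\mu_{h+1}=\mu_hP_h$ for some such policy. We write $\rho_h=\mu_h/\nu$. The marginals of any random path with legal moves form a flow, by taking $P_h$ to be the conditional law of the next cell. In particular, mixtures of flows are flows.

**Performance metric.** The reward is $\log\nu(s)-\log\mu(s)$. For uniform $\nu$, this is the benchmark reward up to a constant. Its population average is $-\mathrm{KL}(\mu)$, where $\mathrm{KL}(\mu)=\mathbb E[\rho\log\rho]$. The optimal total cost is
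$$V(\mu_0)=\min_{\text{flows from }\mu_0}\ \sum_{h\ge0}\mathrm{KL}(\mu_h).$$
The *settling time* $\tau(\mu_0)$ is the first step at which the optimal flow equals $\nu$. As with mixing times, we take the worst case, $\tau(G)=\sup_{\mu_0}\tau(\mu_0)$.

## 3 The Optimal Flow

For a function $w$ on the cells, define
$$Qw(x)=\min_{y\in N(x)}w(y),\qquad \nabla w=w-Qw\ge0.$$
Let $R_h$ be the set of cells within distance $h$ of the support of $\mu_0$.

**Lemma 1.** *For every $\mu_0$ there is a unique optimal flow. It has the following properties.*

1. *The time $\tau(\mu_0)$ is finite. If $\|\mu_h-\nu\|_{\rm TV}\le 1/(2n)$, then $\mu_{h+1}=\nu$.*
2. *For every $H\ge\tau(\mu_0)$, the flow also minimizes the episodic cost $\sum_{h<H}\mathrm{KL}(\mu_h)$.*
3. *The density $\rho_h$ is positive on $R_h$. Define $u_h$ on $R_h$ by*
$$u_h=\log\rho_h+Qu_{h+1},\qquad u_h=0\ \text{ for }h\ge\tau(\mu_0).\tag{1}$$
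*At step $h$, agents at $x$ move only to minimizers of $u_{h+1}$ on $N(x)$.*

**Remark 1.** By part 2, our results describe the episodic optimum whenever episodes are long enough. By part 3, the optimal flow is also a Nash equilibrium of the corresponding mean-field game, an instance of the equivalence in Geist et al. (2022).

## 4 Theoretical Analysis

We state the results here and give the proofs in the appendices. Let $\Gamma$ be the smallest $T>0$ such that
$$\mathrm{Var}(w)\le\mathbb E\big[e^{T\nabla w}-1\big]\qquad\text{for all }w:\mathcal S\to[0,1].\tag{2}$$
Keeping only the linear term of the exponential would give a Cheeger-type inequality. Keeping only the quadratic term would give a Poincaré inequality. Testing (2) on the indicator of the lightest cell shows that $\Gamma\ge\log(3/2)>0.4$.

**General Settling Time Bound.**

**Theorem 1.** *For every $G$ and $\nu$,*
$$\Gamma/3\le\tau(G)\le C\,\Gamma\log n.$$

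The difficulty is that $\mathrm{KL}(\mu_h)$ need not decrease, since the planner deliberately crowds the doors. We instead follow
$$\Lambda_h=\log\frac{\mathbb E[e^{u_h/T}\rho_h]}{\mathbb E[e^{u_h/T}]},\qquad T=\lceil\Gamma\rceil.\tag{3}$$
This measures crowding where the remaining cost is high. We prove that $\Lambda_h$ is nonincreasing and that $\Lambda_h-\Lambda_{h+T}\ge c\min(1,\Lambda_h)$.

**Bounds via Conductance and Spectral Gap.** Let
$$\Psi=\min_{0<\nu(A)\le1/2}\frac{\nu(\partial A)}{\nu(A)},$$
where $\partial A$ is the set of cells outside $A$ with a neighbour in $A$. Let $\gamma$ be the largest spectral gap of a $\nu$-reversible Markov chain on $G$.

**Corollary 1.** *We have*
$$c\,\Psi^{-1/2}\le\tau(G)\le C\min\big\{\gamma^{-1/2},\sqrt{nD}\big\}\log n.$$
*Suppose $\nu$ is uniform and $G$ consists of two rooms, each containing at least a third of the cells, joined by one path with $\ell$ edges. Then $\tau(G)\ge\sqrt{n\ell}/30$.*

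For example, two $k\times k$ rooms joined by a corridor of length $k$ have diameter of order $k$. Their settling time is $k^{3/2}$, up to a logarithm.

**Bounds for Noisy Dynamics.** Let $K$ be a Markov kernel with $K(x,\cdot)$ supported on $N(x)$ and $\nu K=\nu$. Suppose that after each move, with probability $\eta$, the agent is displaced according to $K$. On a grid, $K$ may be a step in a random direction, blocked by walls. Let $\tau_\eta(G)$ be the settling time of this problem.

**Theorem 2.** *For $0\le\eta\le1/4$, we have $c\,\Gamma\le\tau_\eta(G)\le C\,\Gamma\log^2n$.*

**Remark 2.** The late phase carries little reward. Without noise, $V(\mu_h)\le D^2(1+\log n)^2/(2h)$ along the optimal flow (Appendix A). Our results concern the shape of the optimum and do not dispute the numerical quality of the baseline of Pásztor et al. As the examples show, the late phase is nevertheless plainly visible at the doors.

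## 5 Examples

In both examples $\nu$ is uniform and there is no noise.

**Two Rooms.** Let $B_k$ consist of two cliques of $k$ cells and one door adjacent to all $2k$ of them. Any distribution can be made uniform in two steps.

**Theorem 3.** *As $k\to\infty$, we have $\tau(B_k)=(\pi/2+o(1))\sqrt k$. The same asymptotics hold when all agents start in one cell of a clique. For that start and any fixed $t\in(0,\pi/2)$,*
$$\rho_{\lfloor t\sqrt k\rfloor}(\mathrm{door})\longrightarrow\frac1{\sin^2t}.$$

Here $\tau\asymp\Gamma\asymp\sqrt k$, so the lower bound in Theorem 1 has the right order. A reversible chain on $B_k$ needs order $k$ steps.

**Four Rooms.** Let $G_k$ consist of four $k\times k$ grids arranged two by two, with adjacent rooms joined through a single door cell. Then $n=4k^2+4$ and $D\asymp k$. The case $k=5$ is the 104-cell layout used by Pásztor et al.

**Theorem 4.** *For large $k$, we have $\Gamma\asymp k$ and $\tau(G_k)\asymp k\log k$. For some initial distribution, a door has density at least $k^{1/5}$ at a step later than $ck\log k$.*

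Thus the upper bound in Theorem 1 is also attained.

## 6 Conclusion

An entropy-maximizing population can settle much later than the diameter, and the constant $\Gamma$ determines the delay up to one logarithm. Three questions remain open:

1. Does the lower bound in Theorem 4 hold from the corner start used in the benchmark? Our proof starts from a small imbalance between the rooms.
2. Is the second logarithm in Theorem 2 necessary?
3. Does the characterization extend to continuous states with Gaussian noise?

## A Preliminaries

We use standard properties of relative entropy. It is strictly convex and at most $\log n$. It does not increase under kernels preserving $\nu$, and it satisfies Pinsker's inequality $\mathrm{KL}(\mu)\ge2\|\mu-\nu\|_{\rm TV}^2$. Finally,
$$\langle f,\mu\rangle\le\mathrm{KL}(\mu)+\log\mathbb Ee^f,\tag{4}$$
with equality when $\mu\propto e^f\nu$.

**Proof of Lemma 1.** Agents can walk to independent $\nu$-distributed destinations and wait there, so $V\le D\log n$. Compactness and lower semicontinuity give a minimizer. Strict convexity gives uniqueness. Every tail of the optimal flow is optimal.

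*Part 1.* Suppose $m=\|\mu-\nu\|_{\rm TV}\le1/(2n)$. Route $(\mu-\nu)^+$ to $(\mu-\nu)^-$ along simple paths of total weight $m$. Send each path's weight across all its edges simultaneously. Every cell sends at most $m$ and holds at least $1/n-m\ge m$. This is therefore a legal step, and it ends at $\nu$. The optimal flow must then also reach $\nu$ in one step and stay there. Since $\mathrm{KL}(\mu_h)\to0$, this eventually happens.

*Part 2.* Let $\mu'$ be another flow from $\mu_0$. Follow $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu'$ until step $H$, then move to $\nu$. This is possible for small $\varepsilon$ because $\mu_H=\nu$. Since $\mathrm{KL}(\mu^\varepsilon_H)=O(\varepsilon^2)$, optimality gives
$$\frac{d}{d\varepsilon}\Big|_{0+}\sum_{h<H}\mathrm{KL}(\mu_h^\varepsilon)\ge0.$$
Convexity now gives part 2.

*Part 3.* The derivative above would be $-\infty$ if $\mu_h(x)=0<\mu'_h(x)$ for some $h<H$. Hence $\rho_h>0$ on $R_h$, and the derivative equals $\sum_{h<H}\langle\log\rho_h,\mu'_h-\mu_h\rangle$. Thus $\mu$ solves the ordinary control problem with fixed costs $\log\rho_h$. Its Bellman equation is (1), which proves part 3. ∎

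**Proof of Remark 2.** Let $m=\|\mu-\nu\|_{\rm TV}$ and $L=D(1+\log n)$. Leave the mass $\min(\mu,\nu)$ in place and move the rest along shortest paths. By convexity, each of the $D$ steps costs at most
$$(1-m)\log\tfrac1{1-m}+m\log n\le m(1+\log n).$$
So $V(\mu)\le Lm$. Pinsker's inequality gives $V(\mu_h)-V(\mu_{h+1})\ge2V(\mu_h)^2/L^2$. Hence $1/V(\mu_h)$ grows by at least $2/L^2$ per step. ∎

## B Settling Time Bound Proof

### B.1 The lower bound

**Lemma 2.** *Let $L$ be a positive integer. Suppose every $\mu_0$ admits a flow with $\mu_L=\nu$ and $\sum_{h<L}\mathrm{KL}(\mu_h)\le L\,\mathrm{KL}(\mu_0)$. Then $\Gamma\le3L$.*

*Proof.* Fix $w:\mathcal S\to[0,1]$. One move from $x$ lowers $w$ by at most $\nabla w(x)$. So (4) gives
$$L\langle w,\mu_h-\mu_{h+1}\rangle\le\mathrm{KL}(\mu_h)+\log\mathbb Ee^{L\nabla w}.$$
Averaging over $h<L$ yields
$$\langle w,\mu_0-\nu\rangle\le\mathrm{KL}(\mu_0)+\log\mathbb Ee^{L\nabla w}.$$
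The choice $\mu_0\propto e^w\nu$ gives $\mathbb Ee^{w-\mathbb Ew}\le\mathbb Ee^{L\nabla w}$. Since $e^z\ge1+z+z^2/3$ on $[-1,1]$,
$$\mathrm{Var}(w)\le3\,\mathbb E[e^{L\nabla w}-1]\le\mathbb E[e^{3L\nabla w}-1].\qquad∎$$

Take $L=\tau(G)$. By part 2 of Lemma 1, the optimal flow costs no more over $L$ steps than standing still. Lemma 2 therefore proves the lower bound in Theorem 1.

### B.2 A space-time inequality

From now on $T=\lceil\Gamma\rceil\le3\Gamma$.

**Lemma 3.** *Let $w_0,\dots,w_T:\mathcal S\to[0,1]$. Define the functions*
$$d_h=w_h-Qw_{h+1},\qquad a=\sum_{h=1}^T\nabla w_h,\qquad b=\sum_{h<T}d_h(e^{Td_h}-1).$$
*Then $\mathbb E_{x,y}(w_h(x)-w_0(y))^2\le80\,\mathbb E[a+b]$ for every $h\le T$.*

*Proof.* **Step 1: variation in time.** The quantity $d(e^{Td}-1)$ is at least $Td^2/2$ if $|Td|\le1$, and at least $|d|/2$ otherwise. By Cauchy–Schwarz, $\sum_h|d_h|\le\sqrt{2b}+2b$. Since $w_{h+1}-w_h=\nabla w_{h+1}-d_h$, we get, pointwise and for all $h,j$,
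$$(w_h-w_j)^2\le\big(\min(1,a+2b)+\sqrt{2b}\big)^2\le8(a+b).\tag{5}$$

**Step 2: variation in space.** We claim that $e^a-1\le5(a+b)$. Where $a\le2$, we have $e^a-1\le4a$. Where $a>2$, the identity $a=w_T-w_0+\sum_hd_h$ gives $s:=\sum_hd_h^+\ge a-1>1$. Jensen's inequality for $z(e^z-1)$ on $[0,\infty)$ then gives $b\ge s(e^s-1)\ge e^a/5$. This proves the claim.

Let $\bar w=T^{-1}\sum_{h=1}^Tw_h$. Subadditivity of $\nabla$ gives $T\nabla\bar w\le a$, so (2) yields $\mathrm{Var}(\bar w)\le5\,\mathbb E[a+b]$.

**Combining the steps.** Pass from $w_h(x)$ to $\bar w(x)$, then to $\bar w(y)$, then to $w_0(y)$. By (5) and the triangle inequality in $L^2$, the lemma holds with constant $(2\sqrt8+\sqrt{10})^2<80$. ∎

### B.3 A dissipation identity

Assume that $\mu_0$ has full support. For constants $\kappa,\kappa'$, put
$$r_h=e^{-\kappa}\rho_h,\qquad U_h=u_h+\kappa h+\kappa'.$$
Then $U_h=\log r_h+QU_{h+1}$.

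Let $\theta$ be nondecreasing and set $w_h=\theta(U_h)$, so that $Qw_{h+1}=\theta(U_h-\log r_h)$. Agents move to minimizers of $U_{h+1}$, and hence
$$\mathbb E[w_{h+1}r_{h+1}]=\mathbb E[(Qw_{h+1})\,r_h].\tag{6}$$
It follows that
$$\mathbb E[w_h(r_h-1)]-\mathbb E[w_{h+1}(r_{h+1}-1)]=\mathbb E\big[(w_h-Qw_{h+1})(r_h-1)+\nabla w_{h+1}\big].\tag{7}$$
Both terms inside the last expectation are nonnegative. Let $\mathcal E[\theta]$ denote the sum of (7) over $h<T$. It is linear in $\theta$ and depends only on increments of $\theta$.

Now take the truncations $\theta_\ell(z)=\min\{1,(z/T-\ell)^+\}$ for $\ell\in\mathbb R$. For these, $Td_h$ lies between $0$ and $\log r_h$, so $d_h(e^{Td_h}-1)\le d_h(r_h-1)$. Lemma 3 gives
$$\mathbb E_{x,y}\big(\theta_\ell(U_h(x))-\theta_\ell(U_0(y))\big)^2\le80\,\mathcal E[\theta_\ell]\qquad(h\le T).\tag{8}$$

### B.4 The upper bound

Recall $\Lambda_h$ from (3). Take $\kappa=\Lambda_0$ and $p_h=e^{U_h/T}$, with $\kappa'$ chosen so that $\mathbb Ep_0=1$.

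**Step 1: monotonicity.** By (7), the sequence
$$F_h=\mathbb E[p_h(r_h-1)]=\mathbb E[p_h]\,(e^{\Lambda_h-\Lambda_0}-1)$$
is nonincreasing. Since $F_0=0$, we get $\Lambda_1\le\Lambda_0$. Applying this to every tail shows that $\Lambda_h$ is nonincreasing. It eventually vanishes and $\rho_h\le n$, so $0\le\Lambda_h\le\log n$.

**Step 2: small progress implies small dissipation.** Let $\varepsilon=\Lambda_0-\Lambda_T$ and suppose $\varepsilon\le1$. By (6) and Hölder's inequality, for $h<T$,
$$\mathbb E[p_{h+1}r_{h+1}]=\mathbb E[p_hr_h^{1-1/T}]\le\mathbb E[p_hr_h]\,e^{(\Lambda_0-\Lambda_h)/T}.$$
Thus $\mathbb E[p_Tr_T]\le e^\varepsilon$, and
$$\mathcal E[e^{\cdot/T}]=-F_T=\mathbb E[p_Tr_T]\,(e^\varepsilon-1)\le5\varepsilon.\tag{9}$$
Let $\chi(r)=(r-1)^2/\max(1,r)$. We have $T(1-r^{-1/T})\ge1-1/r$ for $r\ge1$, and $T(r^{-1/T}-1)\ge1-r$ for $r\le1$. So the first term on the right of (7) is at least $p_h\chi(r_h)/T$, and
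$$\frac1T\sum_{h<T}\mathbb E[p_h\chi(r_h)]\le5\varepsilon.\tag{10}$$

**Step 3: the weights are nearly constant.** Direct integration gives $\int\theta_\ell(z)e^\ell d\ell=(1-e^{-1})e^{z/T}$.

Let $z>z'$ and $\Delta=(z-z')/T$. For $\ell\in[z/T-1,z/T-1/2]$, we have $\theta_\ell(z)-\theta_\ell(z')\ge\min(1/2,\Delta)$. Therefore
$$\int(\theta_\ell(z)-\theta_\ell(z'))^2e^\ell d\ell\ge(e^{-1/2}-e^{-1})\,e^{z/T}\min(\tfrac12,\Delta)^2\ge\tfrac1{17}\big(e^{z/2T}-e^{z'/2T}\big)^2.$$
Integrating (8) against $e^\ell d\ell$ and using (9) gives $\mathbb E_{x,y}(\sqrt{p_h(x)}-\sqrt{p_0(y)})^2\le C\varepsilon$. Since $\mathbb Ep_0=1$ and $\mathbb E\sqrt{p_0}\le1$, expanding the square yields
$$\mathbb E(\sqrt{p_h}-1)^2\le C\varepsilon\qquad(h\le T).\tag{11}$$

**Step 4: progress.** For all $p,r>0$,
$$(p-1)(r-1)\le4(\sqrt p-1)^2+4p\chi(r).\tag{12}$$
If $p\le1/4$, the left side is at most $1\le4(\sqrt p-1)^2$. If $r\ge2$, it is at most $2p\chi(r)$. Otherwise it is at most
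$$3|\sqrt p-1|\sqrt p\,|r-1|\le\tfrac32(\sqrt p-1)^2+3p\chi(r).$$

Next, observe that
$$1-e^{-\Lambda_0}=\mathbb E[1-r_h]=\mathbb E[(p_h-1)(r_h-1)]-F_h.$$
Averaging over $h<T$ and using (9)–(12) gives $1-e^{-\Lambda_0}\le C\varepsilon$. This is also true when $\varepsilon>1$. Applying it to every tail, we conclude that
$$\Lambda_h-\Lambda_{h+T}\ge c\min(1,\Lambda_h).$$

**Step 5: arrival.** After $O(T\log n)$ steps we have $\Lambda_h\le c'n^{-2}$, where $c'$ is a sufficiently small absolute constant. Restart the clock there, so that $\varepsilon\le\Lambda_0\le c'n^{-2}$.

By (11), $p_h\ge1/4$ everywhere for $h\le T$. By (10), some $h<T$ has $\mathbb E\chi(r_h)\le20\Lambda_0$. Cauchy–Schwarz and $\mathbb E\max(1,r_h)\le2$ give $\mathbb E|r_h-1|\le\sqrt{40\Lambda_0}$. Also $\mathbb E|\rho_h-r_h|\le\Lambda_0$. Hence $\|\mu_h-\nu\|_{\rm TV}\le1/(2n)$, and the flow settles at the next step.

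For general $\mu_0$, consider the optimal flows from $(1-\delta)\mu_0+\delta\nu$. They all obey the bound just proved, and by convexity they cost at most $V(\mu_0)$. Any limit point as $\delta\to0$ is therefore the optimal flow from $\mu_0$. This proves Theorem 1. ∎

### B.5 Proof of Corollary 1

For a reversible chain $M$ with spectral gap $\gamma$,
$$\gamma\,\mathrm{Var}(w)\le\sum_{x,y}\nu(x)M(x,y)\big((w(x)-w(y))^+\big)^2\le\mathbb E(\nabla w)^2.$$
Since $e^z-1\ge z^2/2$ for $z\ge0$, we get $\Gamma\le\sqrt{2/\gamma}$.

Following a shortest path from a maximum of $w$ to a minimum gives $(\max w-\min w)^2\le nD\,\mathbb E(\nabla w)^2$. Hence $\Gamma\le\sqrt{nD/2}$. In particular, $\Gamma$ is finite.

For $\nu(A)\le1/2$, test (2) with $w=(0.4/\Gamma)\mathbf 1_{A^c}$. This gives $0.08\,\nu(A)/\Gamma^2\le\nu(\partial A)/2$, so $\Gamma\ge0.4\,\Psi^{-1/2}$.

For the corridor, let $w$ equal $0$ and $\sqrt{\ell/n}$ on the two rooms and be linear between them. Then (2) gives $1/9\le e^{\Gamma/\sqrt{n\ell}}-1$, so $\Gamma\ge\sqrt{n\ell}/10$. Theorem 1 now gives all the claims. ∎

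## C Noisy Dynamics

**Proof of Theorem 2.** Write $V_\eta$ for the optimal cost with noise.

*Upper bound.* Each agent draws a path $(X_j)$ whose marginals are the noiseless optimal flow $(\mu_j)$. If the displacement coin has just come up, she returns to the cell she occupied before the displacement. Otherwise she advances along her path.

Her index $J_h$ depends only on the coins. Given the coins, her position has law $\mu_{J_h}$ or $\mu_{J_h}K$, and both cost at most $\mathrm{KL}(\mu_{J_h})$. She spends at most $1/(1-\eta)$ steps at each index in expectation. By convexity and Section B.1,
$$V_\eta(\mu)\le\tfrac43V(\mu)\le\tfrac43\,\tau(G)\,\mathrm{KL}(\mu).$$

The noise preserves $\nu$, so existence, uniqueness and parts 1 and 2 of Lemma 1 keep their proofs. Along the noisy optimal flow, $V_\eta$ drops at each step by the current value of $\mathrm{KL}$. It therefore contracts by a factor $1-3/(4\tau(G))$. It starts below $\frac43n\log n$, so after $O(\tau(G)\log n)$ steps Pinsker's inequality and part 1 of Lemma 1 apply. Theorem 1 gives the upper bound.

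*Lower bound.* Now let $(\mu_h)$ be the noisy optimal flow, and let $\tilde\mu_h$ be the law after the move but before the noise. Choosing never to move does not increase $\mathrm{KL}$, so the optimal cost is at most $\tau_\eta(G)\mathrm{KL}(\mu_0)$.

Let $\phi(z)=(1+z)\log(1+z)-z$ and $\psi(z)=\phi(|z|)$. The function $\psi$ is even and convex. It satisfies $\psi(2z)\le4\psi(z)$, and $\psi\le\phi\le3\psi$ on $[-1,\infty)$.

Put $f=\tilde\mu_h/\nu-1$ and $g=\rho_{h+1}-1$. If $K^*$ is the adjoint of $K$ in $L^2(\nu)$, then
$$f=(1-2\eta)\frac{g}{1-2\eta}+\eta f+\eta(-K^*f).$$
Convexity and $\mathbb E\psi(K^*f)\le\mathbb E\psi(f)$ give $\mathbb E\psi(f)\le\mathbb E\psi(2g)$. Hence $\mathrm{KL}(\tilde\mu_h)\le12\,\mathrm{KL}(\mu_{h+1})$.

The sequence $\mu_0,\tilde\mu_0,\mu_1,\tilde\mu_1,\dots$ is thus a noiseless flow satisfying the hypothesis of Lemma 2 with $L=13\tau_\eta(G)$. ∎

## D Proofs for the Examples

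### D.1 Two rooms

**Step 1: reduction to a recursion.** Consider any start with $\tau=\tau(\mu_0)\ge3$. Randomly permuting each clique at all steps $h\ge1$ preserves legality and does not increase the cost. So $\rho_h$ and $u_h$ are constant on each clique for $h\ge1$. Let $z_h$ be the density at the door.

For $h\ge2$, every cell receives mass, so it minimizes $u_h$ on some neighbourhood. Every neighbourhood contains the door and a whole clique. Therefore the value of $u_h$ at the door is the larger of its two clique values.

At step $\tau-1$ we have $u_{\tau-1}=\log\rho_{\tau-1}$. The two clique densities must differ there, since otherwise $\mu_{\tau-1}=\nu$. Label the fuller clique $+$ and the other $-$. Write $a_h^\pm\le3$ for their densities, and set
$$y_h=k(a_h^+-a_h^-),\qquad W_h=u_h(+)-u_h(-).$$
All exchange passes through the door, so $0<y_{\tau-1}\le z_{\tau-1}+z_\tau\le4$. Also $0<W_{\tau-1}=O(1/k)$ and $a^+_{\tau-1}\ge1$.

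If $W_{h+1}>0$, agents in the $-$ clique remain there and agents at the door join them. Thus $ka_h^-=ka_{h+1}^--z_h$ and $ka_h^+=ka_{h+1}^++z_{h+1}$. Using (1), backward induction shows that for $2\le h\le\tau-2$ we have $y_h,W_h>0$, $a_h^+\ge1$, and
$$y_h=y_{h+1}+z_h+z_{h+1},\qquad W_h=W_{h+1}+\log\frac{a_h^+}{a_h^-},\qquad z_h=a_h^+e^{W_{h+1}}.\tag{13}$$

**Step 2: the limiting equation.** Put $Y_h=y_h/\sqrt k$ and $s=(\tau-h)/\sqrt k$. While $Y$ and $W$ stay bounded, conservation of mass gives $a_h^\pm=1\pm Y_h/(2\sqrt k)+O(1/k)$. Then (13) is Euler's method, with step $k^{-1/2}$ and local error $O(1/k)$, for
$$Y'=2e^W,\qquad W'=Y,\qquad Y(0)=W(0)=0.$$
The solution is $W(s)=-2\log\cos s$. For each $\delta>0$, the scheme converges to it uniformly over steps $h\ge2$ with $s\le\pi/2-\delta$.

**Step 3: the upper bound.** By (13), $y_h\ge y_{h+1}+e^{W_{h+1}}$ and $W_h\ge W_{h+1}+y_h/(3k)$. Going backwards, $W$ therefore rises from $j$ to $j+1$ within $\sqrt{6k}\,e^{-j/2}+1$ steps. Moreover, $e^{W_{h+1}}\le z_h\le n$.

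Once $W$ exceeds an integer $M$, at most $C\sqrt k\,e^{-M/2}+O(\log k)$ steps remain. For large $k$, Step 2 shows that either this happens before $s=\pi/2$, or the recursion has already reached $h=2$. Letting $k\to\infty$ and then $M\to\infty$ gives $\tau(B_k)\le(\pi/2+o(1))\sqrt k$.

**Step 4: the lower bound.** Start from one cell of a clique. At step 1, both that clique and the door receive mass from this cell, so $u_1$ agrees on them. By (1), $z_1\le3e^{|W_2|}$, where $|W_2|$ is the difference of the two clique values of $u_2$. The density in the other clique at step 2 is consequently at most $3e^{|W_2|}/k$.

This excludes $\tau\le2$ for large $k$. It also excludes $\tau\le(\pi/2-\delta)\sqrt k$, because Step 2 would then make $W_2$ bounded and both clique densities close to $1$. So $\tau\sim\frac\pi2\sqrt k$. Finally, (13) gives $z_{\lfloor t\sqrt k\rfloor}\to1/\cos^2(\pi/2-t)$. This proves Theorem 3. ∎

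### D.2 Four rooms

We first record one more consequence of (8), valid on any graph.

**Lemma 4.** *If $\|\rho_0-1\|_\infty\le\delta\le1/160$, then $V(\mu_0)\le160\,T\delta^2$.*

*Proof.* Take $\kappa=\kappa'=0$. Summing (7) over all $h$ with $\theta(z)=z$ gives
$$F:=\mathbb E[u_0(\rho_0-1)]=\sum_h\mathbb E[(\rho_h-1)\log\rho_h+\nabla u_{h+1}]\ge V(\mu_0),$$
since $\mathbb E\log\rho_h\le0$. Let $\Delta=|u_0(x)-u_0(y)|/T$ and $M=\mathbb E_{x,y}\Delta$. Then $F\le\delta TM$.

As a function of $\ell$, the quantity $|\theta_\ell(u_0(x))-\theta_\ell(u_0(y))|$ has integral $\Delta$ and support of length at most $1+\Delta$. Integrate (8) against $d\ell$. Cauchy–Schwarz and Jensen's inequality give
$$\frac{M^2}{1+M}\le\mathbb E_{x,y}\frac{\Delta^2}{1+\Delta}\le\frac{80F}T\le80\,\delta M.$$
Hence $M\le160\delta$, and $V(\mu_0)\le F\le160\,T\delta^2$. ∎

**Proof of the upper bound in Theorem 4.** Join a room cell $x$ to a uniformly random cell of its room by a monotone lattice path within distance $2$ of the straight segment. This path visits $y$ with probability at most $C/(1+|x-y|)$, since its endpoint must lie in a cone of that angle. Along each edge, $|w(y)-w(y')|\le\nabla w(y)+\nabla w(y')$. Comparing $w(x)$ with its room average, and then crossing the doors, gives
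$$\max w-\min w\le C\max_x\sum_y\frac{\nabla w(y)}{1+|x-y|}.$$

Split the sum at radius $R\ge1$. By Hölder's inequality it is at most $CR^{1/3}\|\nabla w\|_3+R^{-1}\|\nabla w\|_1$, with norms taken in counting measure. Choose $R=(\|\nabla w\|_1/\|\nabla w\|_3)^{3/4}$. Since $n\asymp k^2$,
$$\mathrm{Var}(w)\le C\sqrt{\mathbb E[k\nabla w]\ \mathbb E[(k\nabla w)^3]}\le\mathbb E[e^{C'k\nabla w}-1].$$
So $\Gamma\le C'k$, and Theorem 1 gives $\tau(G_k)\le Ck\log k$. ∎

**Proof of the lower bound in Theorem 4.** Assign each door to one adjacent room, cyclically. This gives four parts $A_i$ with $\nu(A_i)=1/4$. Define the imbalance $m(\mu)=\max_i|\mu(A_i)-1/4|$. Call $\mu$ *slow* if
$$\mathrm{KL}(\mu)\le m(\mu)^2\log k.$$
In Steps 1 and 2, $k$ is large, $\mu$ is slow, and $m=m(\mu)\in[k^{-3/4},k^{-1/4}]$.

**Step 1: $V(\mu)\le C_1km^2$ for an absolute constant $C_1\ge1$.** Let $\bar\mu$ be obtained by averaging $\mu$ on each part. By Lemma 4, $V(\bar\mu)\le Ckm^2$. It suffices to reach $\bar\mu$ in $O(k/\log k)$ steps without exceeding the cost $\mathrm{KL}(\mu)$ at any step.

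A path of $L$ cells can be averaged in $2L$ steps as follows. View it as the two-to-one image of a cycle of length $2L$. Each agent picks a random preimage and rotates for a uniformly random number of steps in $\{0,\dots,2L-1\}$. The kernel from the start to any intermediate time is doubly stochastic. Applying this to rows and then columns averages a rectangle.

Divide the rooms into rectangles with sides in $[b,2b]$, where $b=\lceil k/\log k\rceil$. Average each rectangle, swap the contents of each door with its neighbour in the same part, and average again. This takes $O(b)$ steps, each of cost at most $\mathrm{KL}(\mu)$. Every value of the resulting density $\rho'$ is an average over at least $b^2$ cells. By Pinsker's inequality,
$$\delta:=\|\rho'-1\|_\infty\le(n/b^2)\sqrt{2\,\mathrm{KL}(\mu)}=o(1/\log k).$$

To turn $\rho'$ into $\bar\mu/\nu$, pass each door's signed excess to its neighbour in the same part, level each row, and then level each column. The net transfer across any edge is at most $Ck\delta$ in units of density. Perform this transfer in $O(k\delta+1)$ equal instalments, so that each cell sends at most $1/2$ per step. This is legal because all densities remain at least $1/2$. The flow interpolates linearly, so by convexity each step costs at most $\mathrm{KL}(\mu)$. Step 1 follows.

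**Step 2: for some $h\ge ck$, the optimal flow from $\mu$ has $\mu_h$ slow and $m(\mu_h)\in[m/2,2m]$.** Let $R=8C_1km\ge1$. Let $Z$ be the set of cells within distance $R+2$ of a door. Then $\nu(Z)\le Cm^2$, and (4) gives
$$\mu_j(Z)\le\mathrm{KL}(\mu_j)+Cm^2.$$

The function $w(x)=\min\{1,\mathrm{dist}(x,A_i^c)/R\}$ equals $\mathbf 1_{A_i}$ outside $Z$. One move changes it by at most $1/R$, and only if the move starts in $Z$. Therefore
$$|\mu_h(A_i)-\mu(A_i)|\le\mu(Z)+\mu_h(Z)+\frac1R\sum_{j<h}\mu_j(Z).$$
By Step 1, the last term is at most $m/8+Cmh/k$. Let $L=\lceil ck\rceil$, with $c$ so small that this is at most $m/4$ for all $h\le2L$.

By Step 1 again, some $h\in[L,2L)$ has $\mathrm{KL}(\mu_h)\le C_1m^2/c$. For this $h$, the first two terms are $O(m^2\log k)=o(m)$. So $|m(\mu_h)-m|\le m/2$. It follows that $\mathrm{KL}(\mu_h)\le4C_1m(\mu_h)^2/c$, and $\mu_h$ is slow.

**Step 3: iteration.** Start from a distribution that is constant on each part and has imbalance $k^{-1/2}$. It is slow, because its relative entropy is at most $16/k$. Step 2 can be applied $\lfloor\frac14\log_2k\rfloor$ times in succession. Hence the imbalance is still at least $k^{-3/4}$ at some step $h_*\ge ck\log k$. This proves $\tau(G_k)\ge ck\log k$, and Theorem 1 then gives $\Gamma\ge ck$.

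Finally, every edge between different parts ends at a door. Therefore
$$k^{-3/4}\le2\sum_{h=h_*}^{\tau(G_k)}\mu_h(\text{doors}).$$
The sum has $O(k\log k)$ terms. So at one of these steps some door has density at least $ck^{1/4}/\log k\ge k^{1/5}$. ∎
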